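# The Power of Preemption on Uniformly Related Machines with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much preemption can shorten a schedule of precedence constrained jobs on $m$ machines with different speeds. The largest possible ratio between the optimal non-preemptive and preemptive makespans is $(1+o(1))\ln\ln m$. To our knowledge, the previous bounds were $2-1/m$ from below and $O(\log m/\log\log m)$ from above. The upper bound is a randomized polynomial time algorithm that removes the preemptions from any given schedule. Its rounding method also gives randomized approximation algorithms for the non-preemptive problem, with expected ratio $O((\log\log m)^3)$ for series-parallel orders and $(1+o(1))\ln\ln m$ for interval orders. For both classes this is an exponential improvement on the $O(\log m/\log\log m)$ ratio known for arbitrary orders. For arbitrary orders we do not improve that ratio, but we reduce the problem, with a loss of $O(\log\log m)$, to its preemptive version and to its unit job version.

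## 1 Introduction

In the problem $Q|prec|C_{\max}$ there are $n$ jobs with sizes $p_j>0$, a partial order $\prec$ on the jobs, and $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ needs time $p_j/s_i$ on machine $i$, and it may start only when its predecessors are complete. The goal is to minimize the makespan $C_{\max}$, the time at which the last job completes. A non-preemptive schedule runs each job on one machine without interruption. A preemptive schedule may interrupt a job and resume it on any machine, but never runs it on two machines at once. Let $C^*$ and $C^{\rm pm}$ be the two optimal makespans. The *power of preemption* $\Pi(m)$ is the supremum of $C^*/C^{\rm pm}$ over instances with $m$ machines.

Approximation algorithms for this problem have compared their schedules with lower bounds on $C^{\rm pm}$. Graham [7] obtained a ratio of 2 for identical machines. For different speeds, Jaffe [12] obtained $O(\sqrt m)$, and Chudak and Shmoys [3] obtained $O(\log m)$ from a linear program. Chekuri and Bender [2] reached $O(\log m)$ combinatorially, with a lower bound based on chain decompositions that extends the preemptive optimum for chains of Horvath, Lam and Sethi [11]. Li [17] improved the ratio to $O(\log m/\log\log m)$, which is the best published guarantee we know of (see also [8]). Bazzi and Norouzi-Fard [1] rule out a constant ratio under a hardness hypothesis on $k$-partite graphs.

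Chekuri and Bender point out that their bound is valid for preemptive schedules. They also show that, like the linear program, it can miss $C^*$ by a factor of $\Omega(\log m/\log\log m)$. This raises the question of how close the best bound of this kind, namely $C^{\rm pm}$ itself, is to $C^*$. For chains the ratio is constant [2], and Woeginger [23] lowered the constant to 2. For independent jobs it is $2-1/m$ on related machines [21, 23] and 4 on unrelated machines [4]. For arbitrary orders we know of no lower bound above 2, and of no upper bound better than the one implied by [17].

We answer the question, including the leading constant:

$$\ln\ln m-\ln\ln\ln m-O(1)\;\le\;\Pi(m)\;\le\;\ln\ln m+O\big((\ln\ln m)^{2/3}\big).$$

Thus no lower bound that is valid for preemptive schedules can certify a constant approximation ratio. On the other hand, preemption accounts for very little of the gap of the known bounds.

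The upper bound comes from a general rounding theorem, which also yields better approximation algorithms. For series-parallel orders, which model nested fork-join computations, we obtain an expected ratio of $O((\log\log m)^3)$. The linear program of [3] already has gap $\Omega(\log m/\log\log m)$ on this class. For interval orders we obtain an expected ratio of $(1+o(1))\ln\ln m$. We know of no earlier ratio for either class better than the general one.

Several of our ingredients have precedents. Our lower bound uses widely separated time scales, as do the job shop constructions of Feige and Scheideler [6] and Mastrolilli and Svensson [19]. Those constructions give each operation a single permitted machine, whereas here the scheduler can divide a large class of machines among the scales in any proportion. The use of increasingly numerous and slow machines to confine jobs to a class follows [3, 1]. The algorithms use filtering [18], random machine assignment [20], random delays [16, 14], and the density function of the average rate heuristic [24]. We control this density with a form of the John–Nirenberg inequality [13].

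Section 2 collects two tools. Section 3 proves the lower bound. Section 4 gives the rounding theorem, the upper bound and its consequences, and Section 5 treats series-parallel orders.

## 2 Preliminaries

Time intervals are half-open, $|I|$ is the length of $I$, and $\mathbf 1_I$ is its indicator function. We say that $I$ *precedes* $I'$ if $I$ ends no later than $I'$ begins. We assume that $m$ exceeds a suitable constant, since running all jobs on machine 1 gives makespan at most $mC^{\rm pm}$. Our algorithms draw uniform real numbers, whose bits can be generated as they are needed for comparisons.

An order is *series-parallel* if it can be built from single jobs by two operations. Parallel composition takes the disjoint union of two orders. Series composition also puts every job of the first order before every job of the second. An order is an *interval order* if the jobs can be given intervals such that $j\prec j'$ exactly when the interval of $j$ precedes that of $j'$.

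The first tool is the speed based list scheduling of [3], modified so that some jobs have reservations.

**Lemma 1.** *Suppose each job $j$ has an interval $I_j\subseteq[0,C)$, and $I_j$ precedes $I_{j'}$ whenever $j\prec j'$. Each job is either booked on a machine or assigned to a pool of machines. Jobs booked on the same machine have disjoint intervals. The pools are disjoint and contain no machine with a booking. Job $j$ takes time at most $d_j\le|I_j|$ on its booked machine, or on any machine of its pool. Let $D_P$ be the sum of $d_j$ over the jobs of pool $P$, divided by the number of machines in $P$. Then a non-preemptive schedule of makespan at most $C+\sum_P D_P$ can be found in polynomial time.*

*Proof.* Add precedence constraints that order the jobs booked on each machine by their intervals. The intervals are consistent with the extended order. Start a job whenever its predecessors are complete and a permitted machine is idle.

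Form a chain by starting at the last job to finish and repeatedly passing to the predecessor that finishes last. The jobs of this chain have disjoint intervals, so they run for a total time of at most $C$. At every other moment before the end of the schedule, some job of the chain is ready and waiting. A booked job never waits. A job of pool $P$ waits only while all of $P$ is busy, and this happens for a total time of at most $D_P$. ∎

The second tool is a John–Nirenberg type inequality [13]. We include its short proof because the constant matters.

**Lemma 2.** *Let $I_1,I_2,\dots$ be a finite sequence of intervals with weights $a_z\ge0$ such that, for every $z$,*

$$\sum_{z'\ge z:\ I_{z'}\cap I_z\ne\emptyset}a_{z'}\le c\,|I_z|. \tag{1}$$

*Let $g_z\ge0$ vanish outside $I_z$ and satisfy $\int g_z\le a_z$ and $g_z\le\kappa a_z/|I_z|$. Put $g=\sum_z g_z$. If $\theta>0$ and $\theta\kappa c<1$, then*

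$$\int\big(e^{\theta g}-1\big)\le\frac{\theta\sum_z a_z}{1-\theta\kappa c}.$$

*Proof.* For $r\ge1$ we have $g^r\le r!\sum_{z_1\le\dots\le z_r}g_{z_1}\cdots g_{z_r}$. A term vanishes unless its consecutive intervals meet, and its integral is at most $a_{z_r}\prod_{t<r}\kappa a_{z_t}/|I_{z_t}|$. Sum over $z_r$, then over $z_{r-1}$, and so on down to $z_2$, using (1) each time. This gives $\int g^r\le r!\,(\kappa c)^{r-1}\sum_z a_z$. Now sum the exponential series. ∎

Since $(e^{\theta x}-1)/x$ increases with $x$, for $x\ge0$ and $\lambda,\theta>0$ we have

$$x\,\mathbf 1[x>\lambda]\le\frac{\lambda}{e^{\theta\lambda}-1}\big(e^{\theta x}-1\big). \tag{2}$$

## 3 A lower bound on the power of preemption

The idea of the construction is as follows. There are $q$ classes of machines and a long series of short tasks. Each task uses all classes but one, and each class is left out equally often. A preemptive schedule can fill these gaps with long jobs at no cost. A non-preemptive schedule must keep the long jobs running while the short tasks need their machines, and this costs an extra $1/q$. The short tasks are themselves instances with $q-1$ classes, so the costs add up to a harmonic number $H_q=1+\frac12+\dots+\frac1q$.

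Fix $K\ge4$, and let $Q=K^4+1$ and $N=K^7$. For $1\le k\le K$, *class* $k$ consists of $m_k=Q^{2(k-1)}$ machines of speed $\sigma_k=Q^{-(k-1)}$. There may be any number of further machines of speed $Q^{-K}$. The machines faster than class $k$ have total speed at most $m_k\sigma_k/K^4$. Every machine slower than class $k$ has speed at most $\sigma_k/Q$.

**Definition 1.** Let $S\subseteq\{1,\dots,K\}$ have $q\ge1$ elements and let $\ell>0$. The *block* $G(S,\ell)$ is the parallel composition of the following parts.

1. For each $k\in S$, there are $m_k$ independent jobs of size $\sigma_k\ell/q$. These are the block's *own jobs of type $k$*.
2. If $q\ge2$, there is a series composition of $N$ *rounds*. Each round is a series composition of the $q$ sub-blocks $G(S\setminus\{k\},\ell/(Nq))$, for $k\in S$.

**Lemma 3.** *$G(S,\ell)$ has a preemptive schedule of makespan $\ell$ on the classes in $S$, in which no job changes machines.*

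*Proof.* The case $q=1$ is immediate. For $q\ge2$, run the $Nq$ sub-blocks consecutively, by induction. During a sub-block that omits $k$, each machine of class $k$ works on one fixed own job of type $k$. That job receives time $\ell/q$ in total, which completes it. ∎

To analyze non-preemptive schedules we keep track of the machines taken by jobs outside a block. Let $R_q=H_q-4q/K^2$, and note that $0\le R_q\le K$ for $1\le q\le K$.

**Lemma 4.** *Fix a non-preemptive schedule in which a block $X=G(S,\ell)$, with $|S|=q$, is executed within an interval $J$. For $k\in S$ let $\varphi_k\in[0,1]$, and suppose that at every time in $J$ at least $(1-\varphi_k)m_k$ machines of class $k$ are running jobs outside $X$. Let $\varphi$ be the average of the $\varphi_k$. Then*

$$(\varphi+1/K)\,|J|\ge R_q\,\ell.$$

*Proof.* We use induction on $q$. We may assume $|J|\le K^2\ell$, since otherwise the claim follows from $R_q\le K$.

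Call an own job of $X$ *regular* if it runs on the class given by its type. An own job of type $k$ cannot run on a slower machine, where it would take at least $Q\ell/K>|J|$. The faster machines perform at most $m_k\sigma_k\ell/K^2$ work during $J$. So the regular jobs of type $k$ run for a total time of at least $m_k(\ell/q-\ell/K^2)$.

For an interval $J'\subseteq J$ define

$$w(J')=\frac1q\sum_{k\in S}\frac{\text{machine time spent during $J'$ on regular jobs of type }k}{m_k}.$$

Then

$$w(J)\ge\ell/q-\ell/K^2\qquad\text{and}\qquad w(J')\le\varphi|J'|. \tag{3}$$

This proves the case $q=1$.

Let $q\ge2$. Because the sub-blocks are in series, we can partition $J$ into intervals $J_1,\dots,J_N$ such that round $r$ is executed within $J_r$. We can further partition $J_r$ into intervals $J_{rk}$, $k\in S$, such that the sub-block omitting $k$ is executed within $J_{rk}$. Call round $r$ *short* if $|J_r|\le\ell/K^2$. At most $K^4$ rounds are not short.

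Consider a short round $r$. Let $v_{rk}m_k$ be the number of regular jobs of type $k$ that run throughout $J_r$, and let $v_r$ be the average of the $v_{rk}$. These jobs lie outside every sub-block. Hence the induction hypothesis applies to the sub-blocks with the numbers $\psi_k=\varphi_k-v_{rk}\in[0,1]$. Writing $\psi^{(k)}$ for their average over $S\setminus\{k\}$, we get

$$|J_{rk}|\ge\frac{R_{q-1}\,\ell}{Nq\,(\psi^{(k)}+1/K)}.$$

The average of $\psi^{(k)}$ over $k\in S$ is $\varphi-v_r$. Summing over $k$ and using the convexity of $1/x$ gives

$$(\varphi+1/K)|J_r|\ge R_{q-1}\ell/N+v_r|J_r|. \tag{4}$$

A regular job runs during a single interval. So there are at most two intervals $J_r$ that it meets without covering. Therefore

$$\sum_{r\text{ short}}\big(w(J_r)-v_r|J_r|\big)\le2\ell/K^2 .$$

Add (4) over the short rounds, and the inequality $\varphi|J_r|\ge w(J_r)$ over the other rounds. With (3) this yields

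$$(\varphi+1/K)|J|\ge(1-K^{-3})R_{q-1}\ell+w(J)-\frac{2\ell}{K^2}\ge\Big(R_{q-1}+\frac1q-\frac4{K^2}\Big)\ell=R_q\ell.\qquad∎$$

**Theorem 1.** *For every sufficiently large $m$ there is an instance with $m$ machines and at most $m^2$ jobs for which $C^*/C^{\rm pm}\ge\ln\ln m-\ln\ln\ln m-O(1)$. Its order is both series-parallel and an interval order.*

*Proof.* Take $K=\lfloor\ln m/(10\ln\ln m)\rfloor$ and the jobs of $G(\{1,\dots,K\},1)$. The classes contain at most $2Q^{2K-2}\le K^{10K}\le m$ machines, and we add machines of speed $Q^{-K}$ to reach $m$. There are at most $K^{8K}\le m$ blocks, each with at most $m$ own jobs.

Lemma 3 gives $C^{\rm pm}\le1$. Lemma 4, with all $\varphi_k=1$, gives

$$C^*\ge\frac{H_K-4/K}{1+1/K}\ge\ln K$$

for large $K$. The order is series-parallel by construction. For an interval representation, give each job the time interval occupied in Lemma 3 by the block that owns it. ∎

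## 4 The rounding algorithm

We now show how to turn a fractional assignment of jobs to machines and time windows into a non-preemptive schedule.

We first group the machines by their position in the speed order. Fix an integer $h\ge3$. Let $r_1=h$ and $r_{k+1}=r_k+\lfloor r_k/h\rfloor$. Let $B_0=\{1\}$, and for $k\ge1$ let $B_k$ consist of the next $hr_k$ machines. The last nonempty group, which may be incomplete, is $B_{K+1}$. This defines $K$ for the rest of the paper. We have $r_k\ge k$ and $r_{k+1}\ge(1+\frac1{2h})r_k$, and hence

$$K\le3h\ln m. \tag{5}$$

Put $U_0=B_0\cup B_1$, and put $U_k=B_{k+1}$ and $u_k=(h+1)r_k$ for $1\le k\le K$. Then $|U_0|\le h^2+1$ and $|U_k|\le u_k$. Jobs assigned to $U_0$ will run on machine 1, and jobs assigned to $U_k$ with $k\ge1$ will run on $B_k$. In both cases the machines used are at least as fast as those assigned.

**Definition 2.** A *plan* with horizon $T$ and slack $A$ gives each job $j$ a probability distribution $(y_{jiW})$ on finitely many *options* $(i,W)$. Here $i$ is a machine and $W\subseteq[0,T)$ is an interval, called a *window*. We require the following.

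1. If $j\prec j'$, every window of $j$ precedes every window of $j'$.
2. Every option $(i,W)$ of $j$ satisfies $p_j/s_i\le A|W|$.
3. Every machine $i$ satisfies $\sum_{j,W}y_{jiW}\,p_j/s_i\le2T$.

For $1\le k\le K$, the *density* of the plan on $U_k$ is

$$f_k(t)=\frac1{u_k}\sum_j\sum_{i\in U_k}\sum_W y_{jiW}\,\frac{p_j}{s_i}\,\frac{\mathbf 1_W(t)}{|W|}.$$

The third condition implies $\int f_k\le2T$. The algorithm in Figure 1 takes a plan and a threshold $\lambda\ge A$. It stretches time enough to absorb a density of $\lambda$, and sends jobs that start at a crowded moment to a small reserve of machines.

> 1. **set** $\lambda'=\lambda(h+1)/(h-2)$ and $\Lambda=A+\lambda'$.
> 2. **foreach** job $j$, independently, **do**
>    - (a) draw an option $(i,W)$. Set $d_j=p_j/s_i$. The *type* of $j$ is the index $k$ with $i\in U_k$.
>    - (b) draw a uniformly random interval $I_j$ of length $d_j$ inside $\Lambda W=\{\Lambda t:t\in W\}$.
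> 3. **assign** the jobs of type 0 to the pool $\{1\}$.
> 4. **foreach** $1\le k\le K$ **do**
>    - (a) split $B_k$ into $(h-1)r_k$ main machines and a pool of $r_k$ machines.
>    - (b) take the jobs $j$ of type $k$ in order of the left ends of $I_j$. If the left end of $I_j$ lies in the intervals of at least $(h-1)r_k$ other jobs of type $k$, **assign** $j$ to the pool. Otherwise **book** $j$ on a main machine that has no booking at that time.
> 5. **return** the schedule of Lemma 1.

**Fig. 1.** Algorithm Book-and-Pool

**Theorem 2.** *Given a plan and $\lambda\ge A$, Book-and-Pool produces in polynomial time a non-preemptive schedule with*

$$\mathbb E[C_{\max}]\le\Big(A+\frac{h+1}{h-2}\lambda+13h^2\Big)T+2(h+1)\sum_{k=1}^K\int f_k\,\mathbf 1[f_k>\lambda].$$

*Proof.* The hypotheses of Lemma 1 hold with $C=\Lambda T$. Let $D_k$ be the load $D_P$ of the pool for type $k$. The third condition of a plan gives $\mathbb E[D_0]\le2(h^2+1)T$.

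Fix $k\ge1$. Given that $j$ draws $(i,W)$, the left end of $I_j$ is uniform in a range of length $\Lambda|W|-d_j\ge\lambda'|W|$. So its probability density at $\Lambda t$ is at most $\mathbf 1_W(t)/(\lambda'|W|)$, and

$$\Pr[\Lambda t\in I_j\mid j\text{ draws }(i,W)]\le\frac{d_j\,\mathbf 1_W(t)}{\lambda'|W|}.$$

Let $Y(t)$ be the number of jobs of type $k$ whose intervals contain $\Lambda t$. It is a sum of independent indicator variables, and $\mathbb E[Y(t)]\le u_kf_k(t)/\lambda'$. Put $\pi_k(t)=\Pr[Y(t)\ge(h-1)r_k]$.

If $f_k(t)\le\lambda$, then $\mathbb E[Y(t)]\le(h-2)r_k$, and Bernstein's inequality gives

$$\pi_k(t)\le\exp\Big(-\frac{r_k^2}{2((h-2)r_k+r_k/3)}\Big)\le e^{-k/(2h)}.$$

Thus $\pi_k\le\mathbf 1[f_k>\lambda]+e^{-k/(2h)}$ at all times.

Condition on the option of a job $j$ of type $k$ and on $I_j$ starting at $\Lambda t$. The other jobs are independent of $j$, so $j$ goes to the pool with probability at most $\pi_k(t)$. Integrating over the start of $I_j$, and summing over jobs and options, we obtain

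$$\mathbb E[D_k]\le\frac1{r_k}\sum_j\sum_{i\in U_k}\sum_W y_{jiW}\frac{p_j}{s_i}\int\frac{\mathbf 1_W(t)\,\pi_k(t)}{\lambda'|W|}\,\Lambda\,dt=\frac{\Lambda}{\lambda'}(h+1)\int f_k\pi_k .$$

Now $\Lambda/\lambda'\le2$, $\int f_k\le2T$ and $\sum_{k\ge1}e^{-k/(2h)}\le2h$. The theorem follows from Lemma 1 and the inequality $2(h^2+1)+8h(h+1)\le13h^2$. ∎

### 4.1 Removing Preemptions

A preemptive schedule suggests a window for each job, namely the interval from its start to its completion. To obtain the sharp constant we replace these windows by *dyadic* intervals, those of the form $[a2^e,(a+1)2^e)$ with integers $a$ and $e$.

**Lemma 5.** *From a preemptive schedule of makespan $T$ we can compute in polynomial time a plan with horizon $T$, slack $2h^2$ and dyadic windows, with the following property. For each $1\le k\le K$, write $f_k=\sum_W a_W\mathbf 1_W/|W|$, collecting the terms of Definition 2 with the same window. Then every dyadic interval $J$ satisfies*

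$$\sum_{W\subseteq J}a_W\le c\,|J|,\qquad\text{where}\quad c=\frac{h^2}{(h-1)(h-2)}.$$

*Proof.* Let $V_j$ be the interval from the start of $j$ to its completion, and let $t_{ij}$ be the time that $j$ spends on machine $i$. Choose $\ell_j=2^e$, with $e$ an integer, such that $|V_j|/(2h)<\ell_j\le|V_j|/h$. The *cells* of $j$ are the dyadic intervals of length $\ell_j$ contained in $V_j$. There are fewer than $2h$ of them. Their union $V'_j$ is an interval of length at least $(h-2)\ell_j$, and $V_j$ extends beyond it by at most $\ell_j$ on each side.

Fix a machine $i$. Consider an auxiliary processor of speed $\rho=h/(h-2)$, on which task $j$ requires $t_{ij}$ units of work within $V'_j$. By Horn's theorem [10], the earliest deadline first rule meets all these requirements provided that, for every interval $J$, the tasks with $V'_j\subseteq J$ require at most $\rho|J|$ in total. For such tasks $\ell_j\le|J|/(h-2)$. Their intervals $V_j$ therefore lie in a common interval of length $\rho|J|$, in which machine $i$ spent time $t_{ij}$ on each of them. So the condition holds.

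Let $t_{ijW}$ be the work that the auxiliary processor performs on $j$ during its cell $W$. For every interval $J$,

$$\sum_j\sum_{W\subseteq J}t_{ijW}\le\rho|J|. \tag{6}$$

Call machine $i$ *good* for $j$ if $p_j/s_i\le h|V_j|$. Since $\sum_it_{ij}\le|V_j|$, the other machines perform at most a fraction $1/h$ of job $j$. The fraction $z_j$ performed by the good machines is thus at least $1-1/h$. For each good $i$ and each cell $W$ of $j$, set

$$y_{jiW}=\frac{t_{ijW}\,s_i}{p_j\,z_j}.$$

This is a probability distribution. The first condition of a plan holds because $W\subseteq V_j$. The second holds because $h|V_j|\le2h^2\ell_j$. Finally, $y_{jiW}p_j/s_i\le\frac h{h-1}t_{ijW}$. This gives the third condition. Together with (6) and $|U_k|\le u_k$, it also gives the stated property. ∎

**Theorem 3.** *There is a randomized polynomial time algorithm that converts any given preemptive schedule of makespan $T$ into a non-preemptive schedule of expected makespan at most*

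$$\big(\ln\ln m+O((\ln\ln m)^{2/3})\big)\,T.$$

*Proof.* Let $L=\ln\ln m$ and $h=\lceil L^{1/3}\rceil$, and take the plan of Lemma 5. Set

$$\theta=\frac{1-1/h}{c}=1-O(1/h),\qquad\lambda=\frac{L+2\ln L}{\theta}.$$

For large $m$ we have $\lambda\ge2h^2=A$.

Fix $k$ and list the distinct windows by nonincreasing length. A later window that meets $W$ is contained in $W$, so (1) holds for the weights $a_W$. Lemma 2 with $\kappa=1$ gives

$$\int(e^{\theta f_k}-1)\le h\theta\int f_k\le2hT.$$

By (2) and (5), the last term in Theorem 2 is at most

$$2(h+1)\cdot3he^L\cdot\frac{2h\lambda T}{L^2e^L-1}=O(T).$$

The first term is $\big((1+O(1/h))(L+2\ln L)+O(h^2)\big)T=(L+O(L^{2/3}))T$. ∎

Theorems 1 and 3 together give our main result.

**Corollary 1.** *$\Pi(m)=(1+o(1))\ln\ln m$ as $m\to\infty$.*

The conversion also relates the approximability of three versions of the problem.

**Corollary 2.** *Let $\alpha=\alpha(m)$.*

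1. *An $\alpha$-approximation for $Q|prec,pmtn|C_{\max}$ yields a randomized $(1+o(1))\alpha\ln\ln m$-approximation for $Q|prec|C_{\max}$.*
2. *An $\alpha$-approximation for $Q|prec|C_{\max}$ is a $(1+o(1))\alpha\ln\ln m$-approximation for $Q|prec,pmtn|C_{\max}$.*
3. *An $\alpha$-approximation for $Q|prec,p_j=1|C_{\max}$ yields a randomized $O(\alpha\log\log m)$-approximation for $Q|prec|C_{\max}$.*

*Proof.* The first two parts follow directly from Theorem 3. For the third, let $\delta=\max_jp_j/(nm)$, and replace job $j$ by a chain of $\lceil p_j/\delta\rceil\le nm$ jobs of size $\delta$. A schedule of the new instance gives a preemptive schedule of the old one. By Theorem 3 it suffices to show that the new optimum is at most $4C^*$.

Take an optimal non-preemptive schedule. Assign the jobs on machine 1, and those on machines slower than $s_1/m$, to the pool $\{1\}$. Book the other jobs where they are. The pool has load at most $2C^*$. So Lemma 1 gives makespan at most $3C^*$ using only machines of speed at least $s_1/m$. Rounding the sizes up to multiples of $\delta$ lengthens each job by at most $\delta m/s_1\le C^*/n$. If we keep the order on each machine, the makespan grows by at most $C^*$. ∎

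### 4.2 Release Dates

The standard doubling technique (see [9]) gives a guarantee for every job separately, even with release dates. In particular, the power of preemption for total weighted completion time is $O(\log\log m)$.

**Theorem 4.** *Given a preemptive schedule that respects precedence constraints and release dates, we can compute in expected polynomial time a non-preemptive schedule that respects them and increases each completion time by a factor of $O(\log\log m)$.*

*Proof.* For each integer $e$, consider the batch of jobs that complete in $(2^{e-1},2^e]$. Apply Theorem 3 to this batch, ignoring release dates. By Markov's inequality, an expected constant number of attempts gives makespan at most $\mu2^e$, where $1\le\mu=O(\log\log m)$. Run the batch in $[\mu2^e,\mu2^{e+1})$. Its release dates are at most $2^e$, and its predecessors lie in the same or earlier batches. Each completion time grows by a factor of at most $4\mu$. ∎

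### 4.3 Scheduling Interval Orders

For interval orders the preemptive problem is a linear program, as in the work of Djellab [5] on identical machines.

**Theorem 5.** *$Q|prec|C_{\max}$ on interval orders has a randomized polynomial time algorithm with expected ratio $(1+o(1))\ln\ln m$.*

*Proof.* By Theorem 3 it suffices to find an optimal preemptive schedule. In an interval order the distinct predecessor sets are nested, say $\emptyset=P_1\subset\dots\subset P_q$. Let $P_{\alpha(j)}$ be the predecessor set of $j$. Let $\beta(j)$ be the least $b$ with $j\in P_b$, or $q+1$ if there is none.

A schedule respects the order exactly when there are times $0=\tau_1\le\dots\le\tau_{q+1}=C_{\max}$ such that each job $j$ runs within $[\tau_{\alpha(j)},\tau_{\beta(j)})$. For necessity, let $\tau_b$ be the time at which $P_b$ is complete. For sufficiency, note that $j\prec j'$ implies $\beta(j)\le\alpha(j')$.

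Introduce variables $t_{ijb}\ge0$ for $\alpha(j)\le b<\beta(j)$, and minimize $\tau_{q+1}$ subject to

$$\sum_{i,b}s_it_{ijb}=p_j,\qquad\sum_it_{ijb}\le\tau_{b+1}-\tau_b,\qquad\sum_jt_{ijb}\le\tau_{b+1}-\tau_b.$$

Every schedule gives a solution. Conversely, a nonnegative matrix of processing times whose row and column sums are at most $\Delta$ can be realized in polynomial time by a preemptive schedule of length $\Delta$ [15]. We apply this for each $b$. ∎

## 5 Scheduling series-parallel orders

For series-parallel orders we construct a plan without solving the preemptive problem. The relaxation of [3], which constrains only machine loads and chain lengths, is too weak for this purpose.

To see why, consider the following variant of the gap example in [3]. Take the machine classes of Section 3, and call their number $K_0$, so that $K_0=\Theta(\log m/\log\log m)$. Put $K_0$ layers in series, where layer $k$ has $K_0m_k$ independent jobs of size $\sigma_k/K_0$. Assigning layer $k$ to class $k$ makes all loads and chain lengths at most 1. But layer $k$ has total size $m_k\sigma_k$ and can use a total speed of at most $2m_k\sigma_k$ at any time. So $C^{\rm pm}\ge K_0/2$.

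We therefore impose the load constraints on every part of the order. Compute a binary decomposition tree [22], whose leaves are the jobs and whose internal nodes are series or parallel compositions. We identify a node with its set of jobs. Minimize $T_{\rm root}$ over nonnegative variables $x_{ij}$ and $T_v$ subject to

$$\begin{aligned}
&\textstyle\sum_ix_{ij}=1,\qquad\sum_ix_{ij}\,p_j/s_i\le T_j&&\text{for each job }j,\\
&\textstyle\sum_{j\in v}x_{ij}\,p_j/s_i\le T_v&&\text{for each machine $i$ and node }v,\\
&T_u+T_w\le T_v&&\text{for each series node $v$ with children }u,w,\\
&T_u\le T_v,\qquad T_w\le T_v&&\text{for each parallel node $v$ with children }u,w.
\end{aligned}$$

Any preemptive schedule gives a solution. Let $x_{ij}$ be the fraction of $j$ performed on $i$, and let $T_v$ be the time from the first start to the last completion in $v$. So the optimal value $T^*$ is at most $C^{\rm pm}$.

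Fix an optimal solution. By Markov's inequality, at least half of job $j$ is assigned to machines with $p_j/s_i\le2T_j$. Restricting to those machines and renormalizing gives a distribution $(y_{ij})_i$ with $y_{ij}\le2x_{ij}$. Use the groups of Section 4 with $h=3$, and define

$$a_k(v)=\frac1{u_k}\sum_{i\in U_k}\sum_{j\in v}y_{ij}\frac{p_j}{s_i}\le2T_v,\qquad a(v)=\sum_{k=1}^Ka_k(v),\qquad\gamma=\lceil\log_2K\rceil .$$

For large $m$ we have $1\le\gamma=O(\log\log m)$.

At each parallel node, call the child with the smaller value of $a$ *light*, breaking ties arbitrarily. The *level* of a node is the number of light nodes on the path from the root to it, including itself. A light node of level $\gamma$ is *terminal*. For a node $v$ of level $q\le\gamma$ put

$$L_v=2T_v+2^{q-\gamma}a(v).$$

These lengths satisfy the same series and parallel inequalities as the $T_v$. For a light child, the doubling of $2^q$ is offset by the halving of $a$. Also $L_{\rm root}\le2T^*+2^{-\gamma}\cdot2KT^*\le4T^*$.

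Figure 2 assigns the windows. A random delay separates each light child from the jobs parallel to it. We can afford a delay at each of the first $\gamma$ levels. At level $\gamma$, the length $L_v$ is large enough to pay for the loads of all $K$ groups one after another.

> A node $v$ of level $q$ reached by this procedure receives a window $W_v$ of length $(2-q/\gamma)L_v$. The window of the root starts at 0.
>
> 1. **if** $v$ is terminal, measure time from the left end of $W_v$, and **do**
>    - (a) give each $j\in v$ an interval $V_j\subseteq[0,2T_v)$ of length $2T_j$. To do so, give each node $u$ below $v$ length $2T_u$, placing series children consecutively and parallel children at a common left end.
>    - (b) let $F=\sum_{j\in v}a(j)\mathbf 1_{V_j}/|V_j|$ and $\Phi(t)=t+\int_0^tF$. **set** $W_j=\Phi(V_j)$ for each $j\in v$.
> 2. **else if** $v$ is a series node, place the windows of its children consecutively from the left end of $W_v$, and recurse.
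> 3. **else if** $v$ is a parallel node, start the window of the non-light child at the left end of $W_v$. Start the window of the light child after an independent delay that is uniform in $[0,L_v/\gamma]$. Recurse on both children.

**Fig. 2.** Algorithm SP-Windows

Each window lies inside that of its parent. In step 1 this holds because $\Phi(2T_v)=L_v=|W_v|$. In step 3 it holds because the window of the light child has length at most $|W_v|-L_v/\gamma$. The windows respect the order, and $|W_j|\ge2T_j$ for every job.

Give job $j$ the option $(i,W_j)$ with probability $y_{ij}$. For every outcome of the delays, this is a plan with horizon $T=8T^*$ and slack 1. Its densities are $f_k=\sum_ja_k(j)\mathbf 1_{W_j}/|W_j|$.

**Lemma 6.** *Let $\theta=1/(8\gamma^2)$ and fix $1\le k\le K$. Let $v$ be the root or a light node, of level $q\le\gamma$. Let $f^v$ be the contribution of the jobs of $v$ to $f_k$, with time measured from the left end of $W_v$. Then*

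$$\int\big(\mathbb E[e^{\theta f^v(t)}]-1\big)\,dt\le\beta_q\,\theta\,a_k(v),\qquad\text{where}\quad\frac1{\beta_q}=\frac12-\frac{\gamma-q}{4\gamma}.$$

*Proof.* Note that $2\le\beta_q\le4$. We use downward induction on $q$.

Suppose $q=\gamma$, so that $v$ is terminal. For any interval $J$, the jobs of $v$ with $W_j\subseteq J$ satisfy

$$\sum a_k(j)\le\int_{\Phi^{-1}(J)}F\le|J|.$$

List their windows by nonincreasing length. The later windows that meet $W_j$ lie in an interval of length $3|W_j|$, so (1) holds with $c=3$. Since $3\theta\le1/2$, Lemma 2 with $\kappa=1$ gives the bound $2\theta a_k(v)$.

Suppose $q<\gamma$. The *spine* consists of $v$ and its descendants of level $q$. Their windows are deterministic relative to $W_v$. Two spine nodes, neither of which is an ancestor of the other, have a series node as their lowest common ancestor. So their windows are disjoint.

An *item* is a leaf on the spine or a light child of a spine node. Its *host* is the leaf itself in the first case and the parent in the second. The items partition the jobs of $v$, and different items have different hosts. Let $I_z$ be the window of the host of item $z$. List the items so that a host comes before the hosts among its descendants.

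If $u$ hosts $z$, every item $z'\ge z$ whose interval meets $I_z$ is contained in $u$. Therefore

$$\sum_{z'\ge z:\ I_{z'}\cap I_z\ne\emptyset}a_k(z')\le a_k(u)\le2T_u\le|I_z|. \tag{7}$$

Let $X_z(t)$ be the contribution of item $z$ to $f^v(t)$. Put $g_z(t)=\mathbb E[e^{\theta X_z(t)}]-1$ and $\beta=\beta_{q+1}$. The function $g_z$ vanishes outside $I_z$. We claim that

$$\int g_z\le\beta\theta a_k(z),\qquad g_z\le2\gamma\,\frac{\beta\theta a_k(z)}{|I_z|}. \tag{8}$$

For a leaf on the spine, $X_z\le a_k(z)/|I_z|\le1$, and (8) follows from $e^x-1\le2x$ on $[0,1]$. For a light child with host $u$, the function $g_z$ is the average of the translates of $\mathbb E[e^{\theta f^z}]-1$ over a range of length $L_u/\gamma\ge|I_z|/(2\gamma)$. So both inequalities follow from the induction hypothesis.

Different items depend on disjoint sets of delays. Hence

$$\mathbb E[e^{\theta f^v}]=\prod_z(1+g_z)\le\exp\Big(\sum_zg_z\Big).$$

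By (7) and (8), we may apply Lemma 2 with weights $\beta\theta a_k(z)$, with $c=\beta\theta$ and $\kappa=2\gamma$, and with 1 in place of its parameter $\theta$. Here $\kappa c=\beta/(4\gamma)<1$, because $1/\beta-1/(4\gamma)=1/\beta_q>0$. The resulting bound is

$$\frac{\beta\theta a_k(v)}{1-\beta/(4\gamma)}=\beta_q\theta a_k(v).\qquad∎$$

**Theorem 6.** *$Q|prec|C_{\max}$ on series-parallel orders has a randomized polynomial time algorithm whose expected makespan is $O((\log\log m)^3)\,C^{\rm pm}$. In particular, its expected approximation ratio is $O((\log\log m)^3)$.*

*Proof.* Run SP-Windows, and then Book-and-Pool with $h=3$ and $\lambda=2\gamma/\theta=16\gamma^3$. Lemma 6 at the root gives $\mathbb E\int(e^{\theta f_k}-1)\le8\theta T^*=\theta T$. By (2) and $K\le2^\gamma$,

$$\sum_{k=1}^K\mathbb E\int f_k\,\mathbf 1[f_k>\lambda]\le\frac{2^\gamma\cdot2\gamma}{e^{2\gamma}-1}\,T\le T.$$

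Averaging Theorem 2 over the delays gives $\mathbb E[C_{\max}]=O(\gamma^3)T$. Finally, $T=8T^*\le8C^{\rm pm}$. ∎

## 6 Conclusions

With precedence constraints, the power of preemption on related machines is $(1+o(1))\ln\ln m$. The two logarithms have separate causes. The machines form $O(\log m)$ groups, up to factors that depend on the accuracy, and within each group the density of a preemptive schedule has an exponential tail. The lower bound shows that a non-preemptive schedule can be forced to pay for the most congested group.

Several questions remain. By Corollary 2, an approximation ratio of $(\log\log m)^{O(1)}$ for arbitrary orders can be sought in the preemptive or the unit job setting, and a hardness result of order $(\log m)^{\Omega(1)}$ against randomized algorithms would transfer to both. For series-parallel and interval orders we do not know whether a constant ratio is possible. By Theorem 1, proving one would require a lower bound that fails for preemptive schedules. It would also be interesting to reduce the exponent in Theorem 6, and to obtain that theorem by a combinatorial algorithm in the spirit of [2].
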